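# Price-Only Time-Average Optimization over a Fixed Non-Convex Set and Its Nearly Optimal Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller posts a price vector in every slot, and a system answers with a cheapest point of a fixed, unknown, compact and possibly non-convex set in $\mathbb R^I$. Every answer enters the time average, which should solve a feasible problem with Lipschitz convex objective and constraints. This paper shows that the cumulative error can be bounded independently of time. No Slater condition or assumption on Lagrange multipliers is needed, and no transient is discarded. In the Euclidean norm, with ties broken consistently, a deterministic controller has convergence time $O(I/\epsilon)$. A randomized controller has expected error at most $\epsilon$ after $O(\sqrt I\log^2 I/\epsilon)$ slots. The randomized guarantee extends to every $\ell_p$ norm and is optimal up to powers of $\log I$, even against schedules computed offline. The bounds on cumulative error hold more generally for any fixed bounded response $v(z)$ with $z^\top v(z)\le0$, without continuity or monotonicity. They count slots, not arithmetic operations.

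## I. INTRODUCTION

Networks and markets are often controlled through prices. A controller announces weights, and a scheduler or a population of agents chooses an action. The controller may not know which actions are available, and it cannot take back an action that it dislikes.

This paper studies time-average optimization under that restriction. Decisions $x(t)$ lie in a compact set $\mathcal X\subset\mathbb R^I$, and their average $\bar x(T)=\frac1T\sum_{t=0}^{T-1}x(t)$ should approximately solve

$$
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{Subject to}\quad & g_j(x)\le0,\qquad j\in\{1,\dots,J\},\\
& x\in\operatorname{conv}\mathcal X,
\end{aligned}\tag{1}
$$

where $f$ and $g_j$ are convex and Lipschitz. In slot $t$ the controller chooses only a price $z(t)$, and the system implements

$$x(t)\in\arg\min_{x\in\mathcal X}z(t)^\top x.\tag{2}$$

The *convergence time* is the number of slots after which the optimality gap and all constraint violations remain at most $\epsilon$.

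The drift-plus-penalty and dual subgradient algorithms [1], [2], [3] have this form. Their general convergence time is $O(1/\epsilon^2)$. Supittayapornpong, Huang and Neely [1] obtain $O(1/\epsilon)$ and $O(1/\epsilon^{1.5})$ when the Lagrange multiplier is unique and the dual function is locally polyhedral or locally smooth. Both improvements leave the transient out of the average. The question addressed here is whether prices can deliver $O(1/\epsilon)$ for every such problem, with all slots counted.

Other $O(1/\epsilon)$ results use more structure. The method of [4] takes proximal steps over a convex decision set. The analysis of herding in [5] needs an interior target. Bounds for greedy rules on finite sets depend on the geometry of the set [6]. Bounded inventories are obtained in [7] under substitutability and elasticity conditions. If an optimal mixture of decisions is already known, scheduling it is a Steinitz problem. The cumulative error is then $O(I)$ in any norm [8], and an $O(\sqrt I)$ Euclidean bound has been announced in [9]. Those bounds do not charge for finding the mixture.

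Cutting-plane methods can find such a mixture with $O(I\log(1/\epsilon))$ queries; see [10]. Under (2) each query is implemented. Charging for the queries directly gives convergence time $O(I\log(1/\epsilon)/\epsilon)$.

The closest results that control the cost of searching concern low-regret cutting planes, introduced in [11]. Their horizon-free regret was recently reduced to $O(I)$ in [12] and to $O(\sqrt I)$ in [13]. Applied here, they bound the accumulated imbalance only in directions consistent with every cut made so far. Problem (1) requires a bound in all directions. The excluded directions can be repaired by posting old prices again, but a repair is irreversible and adds to the imbalance in the remaining directions. Controlling this interaction over infinitely many rounds is the main difficulty.

The paper makes three contributions.

1. It treats any fixed, unknown map $v$ with $\|v(z)\|\le1$ and $z^\top v(z)\le0$. A deterministic controller keeps $\|\sum_{t<T}v(z(t))\|$ below $O(I\log^2I)$ for all $T$ in every norm, and below $O(I)$ in $\ell_2$ and $\ell_\infty$. Blackwell's rule [14] gives $\sqrt T$ in $\ell_2$ under the same sign condition.
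2. A randomized controller achieves $I^{\max\{1/2,1/p\}}$ in $\ell_p$, up to powers of $\log I$, in expectation and with high probability at each $T$. This power of $I$ is optimal for every $p$.
3. These bounds give $O(1/\epsilon)$ convergence for (1) under (2). They also give bounded queues for deterministic approximate max-weight schedulers with constant arrivals, including on the boundary of the guaranteed rate region.

Section II reduces (1) to a statement about fixed responses. Section III constructs the Lyapunov function and proves its drift properties. Section IV gives the algorithm and its convergence. Section V presents lower bounds and applications, and Section VI concludes.

## II. TIME-AVERAGE OPTIMIZATION BY PRICES

### A. The norm

Let $\|\cdot\|$ be a norm on $\mathbb R^I$, with dual norm $\|\cdot\|_*$. Throughout,
$$L\triangleq10+\ln I,$$
and $c$ denotes an absolute constant that may change between statements. A norm is *$\kappa$-smooth*, where $\kappa\ge1$, if

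$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2\kappa\|b\|^2\quad\text{for all }a,b.\tag{3}$$

Its dual then satisfies [15]

$$\Big\|\frac{a+b}2\Big\|_*^2\le\frac{\|a\|_*^2+\|b\|_*^2}2-\frac{\|a-b\|_*^2}{4\kappa}.\tag{4}$$

As in [16], call $\|\cdot\|$ *$\chi$-regular* if some $\kappa$-smooth norm $\|\cdot\|_{\rm s}$ satisfies

$$\|x\|_{\rm s}\le\|x\|\le\sqrt{\chi/\kappa}\,\|x\|_{\rm s}.\tag{5}$$

Every norm is $I$-regular by John's theorem [17]. For $1\le p\le2$, comparison with $\ell_2$ shows that $\ell_p$ is $I^{2/p-1}$-regular. For $2\le p<\infty$ the $\ell_p$ norm is $(p-1)$-smooth [15]. Comparing with $\ell_L$ when $p>L$ shows that $\ell_p$ is $e^2L$-regular for all $2\le p\le\infty$.

### B. Fixed responses

**Assumption 1.** The response to a price $z\in\mathbb R^I$ is $v(z)$, where the map $v$ does not change over time and satisfies
$$\|v(z)\|\le1,\qquad z^\top v(z)\le0\qquad\text{for all }z.$$

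The controller knows the norm, and observes $v(z(t))$ after posting $z(t)$. It seeks to bound the virtual queue
$$Q(T)\triangleq\sum_{t=0}^{T-1}v(z(t)).$$

### C. Relation to the time-average problem

**Assumption 2.** The controller knows a compact convex set $\mathcal Y\supseteq\mathcal X$ of diameter at most $D$, where $D>0$. It also knows $f$ and $g_j$, which are convex and $M$-Lipschitz on $\mathcal Y$. Problem (1) is feasible, with optimal value $f^{(\rm opt)}$.

Suppose for now that ties in (2) are broken by a fixed rule, so that the decision is a function $x(z)$. After observing $x(z)$, the controller selects, also by a fixed rule,

$$y(z)\in\arg\min\{f(y):\ y\in\mathcal Y,\ \ g_j(y)\le0\ \ \forall j,\ \ z^\top y\ge z^\top x(z)\}.\tag{6}$$

The auxiliary variable comes from [1]. Choosing it as an acceptable target is in the spirit of response-based approachability [18].

**Lemma 1.** Under Assumption 2, the map $v(z)=[x(z)-y(z)]/D$ satisfies Assumption 1. For every price sequence and every $T\ge1$,

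$$\operatorname{err}(T)\triangleq\max\Big\{0,\ f(\bar x(T))-f^{(\rm opt)},\ \max_jg_j(\bar x(T))\Big\}\le\frac{MD}{T}\|Q(T)\|.\tag{7}$$

*Proof:* By (2), an optimal solution of (1) is feasible in (6). Hence $y(z)$ exists and $f(y(z))\le f^{(\rm opt)}$. The last constraint in (6) gives $z^\top v(z)\le0$, and the diameter bound gives $\|v(z)\|\le1$.

By convexity, the average $\bar y(T)$ of the points $y(z(t))$ satisfies $f(\bar y(T))\le f^{(\rm opt)}$ and $g_j(\bar y(T))\le0$. Since $\bar x(T)-\bar y(T)=DQ(T)/T$, the Lipschitz property gives (7). ∎

## III. A LYAPUNOV FUNCTION ON PRICE PATHS

Throughout this section the norm is $\kappa$-smooth, and $\mathcal B$ is the unit ball of its dual.

The drift bound for a quadratic Lyapunov function contains a constant term in every slot. Here each response becomes a constraint on future prices, and the resulting rise of a barrier pays for that term. A barrier has very large slopes, however, and these would permit very large queues. It is therefore used only through the least action of a path of prices, which is Lipschitz in the starting point of the path.

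### A. A bounded barrier

For a finite set $\mathcal S$ of vectors of norm at most one, define
$$\mathcal C(\mathcal S)=\{\lambda:u^\top\lambda\ge0\ \ \forall u\in\mathcal S\},\qquad\mathcal D(\mathcal S)=\mathcal C(\mathcal S)\cap\mathcal B.$$
For integers $j\ge0$, define

$$\tau_j=2\exp(-2^{j+2}L^2),\qquad\beta_j=\frac1{160\cdot4^jIL^2},\tag{8}$$

$$\mathcal K_j(\mathcal S)=\{\lambda\in2\mathcal B:\ u^\top\lambda\ge-\tau_j\ \ \forall u\in\mathcal S\}.$$

For $\lambda\in\mathcal D(\mathcal S)$, let $\omega_j(\lambda,\mathcal S)$ be the largest volume of an ellipsoid centered at $\lambda$ and contained in $\mathcal K_j(\mathcal S)$. Let $\bar\omega$ be the largest volume of an ellipsoid in $2\mathcal B$. By symmetry, $\bar\omega$ is attained with center $0$. The barrier is

$$\Psi_{\mathcal S}(\lambda)\triangleq\sum_{j=0}^\infty20\beta_j\ln\frac{\bar\omega}{\omega_j(\lambda,\mathcal S)}.\tag{9}$$

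Measuring progress by inscribed ellipsoids goes back to [19], and Lemma 2 below is a variant of the estimate behind that method. Volumes of enlarged bodies at several scales are used in [20].

The set $\mathcal K_j(\mathcal S)$ contains $\lambda+\tau_j\mathcal B$. So the $j$th logarithm in (9) lies in $[0,I\ln(2/\tau_j)]$, and the $j$th term lies in $[0,2^{-j-1}]$. Therefore
$$0\le\Psi_{\mathcal S}\le1,\qquad\Psi_\emptyset(0)=0.$$

Write ellipsoids as $\lambda+HB_2$, where $H$ is positive definite and $B_2$ is the Euclidean unit ball. Containment in $\mathcal K_j(\mathcal S)$ is a convex constraint on $(\lambda,H)$, and $\ln\det H$ is concave. Hence $\Psi_{\mathcal S}$ is convex. Each term is lower semicontinuous by compactness, and so is their uniformly convergent sum.

**Lemma 2.** Let $\mathcal S\subseteq\mathcal S'$, $v\in\mathcal S'$, $\lambda\in\mathcal D(\mathcal S)$ and $\lambda'\in\mathcal D(\mathcal S')$. For every $j\ge0$,

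$$\Psi_{\mathcal S}\Big(\frac{\lambda+\lambda'}2\Big)\le\frac{\Psi_{\mathcal S}(\lambda)+\Psi_{\mathcal S'}(\lambda')}2-\beta_j\min\Big\{1,\frac{[v^\top(\lambda'-\lambda)]^2}{(v^\top\lambda'+\tau_j)^2}\Big\}.\tag{10}$$

*Proof:* Let $G_j$ denote the minimum in (10). Put $\bar\lambda=(\lambda+\lambda')/2$ and $a=(\lambda'-\lambda)/2$. It suffices to show, for each $j$, that

$$\ln\omega_j(\bar\lambda,\mathcal S)\ge\tfrac12\ln\omega_j(\lambda,\mathcal S)+\tfrac12\ln\omega_j(\lambda',\mathcal S')+G_j/20.\tag{11}$$

Indeed, one can then sum with the weights in (9) and keep only one of the nonnegative terms $\beta_jG_j$.

Both optimal ellipsoids on the right of (11) lie in $\mathcal K=\mathcal K_j(\mathcal S)$. Change coordinates linearly so that they are $\lambda+B_2$ and $\lambda'+HB_2$, with $H=\operatorname{diag}(\mu_1,\dots,\mu_I)$. Transform $v$ as a linear functional. This preserves volume ratios and $G_j$. Since $v\in\mathcal S'$,
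$$\|Hv\|_2\le v^\top\lambda'+\tau_j.$$

i) Suppose some $\mu_i\le1/2$. By convexity, $\mathcal K$ contains the ellipsoid with center $\bar\lambda$ and semi-axes $(1+\mu_k)/2$. Its log-volume exceeds the average of the two log-volumes by
$$\sum_k\ln\frac{1+\mu_k}{2\sqrt{\mu_k}}\ge\ln\frac3{2\sqrt2}>\frac1{20}.$$

ii) Suppose all $\mu_i>1/2$. For any $u$, let $b=\max_{\xi\in\mathcal K}u^\top\xi$. Then $b-u^\top\lambda\ge\|u\|_2$ and $b-u^\top\lambda'\ge\|Hu\|_2$. Multiplying these gives
$$(b-u^\top\bar\lambda)^2\ge u^\top Hu+(u^\top a)^2.$$
Thus $\mathcal K$ contains $\bar\lambda+(H+aa^\top)^{1/2}B_2$. The log-volume of this ellipsoid exceeds the average by $\frac12\ln(1+a^\top H^{-1}a)$. By Cauchy–Schwarz,
$$a^\top H^{-1}a\ge\frac{(v^\top a)^2}{v^\top Hv}\ge\frac{(v^\top a)^2}{2\|Hv\|_2^2}\ge\frac{G_j}8.$$
Finally, $\frac12\ln(1+G_j/8)\ge G_j/18$ because $G_j\le1$. So (11) holds in both cases. ∎

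### B. The Lyapunov function and its price

An *$\mathcal S$-path* is an absolutely continuous map $\gamma:[0,1]\to\mathcal D(\mathcal S)$ with square-integrable derivative and $\gamma(1)=0$. Its parameter is unrelated to the slot index. Define

$$A_{\mathcal S}(\gamma)=\int_0^1\big[\|\dot\gamma(s)\|_*^2+\Psi_{\mathcal S}(\gamma(s))\big]ds,\qquad F_{\mathcal S}(\lambda)=\min_{\gamma(0)=\lambda}A_{\mathcal S}(\gamma).$$

With $V\triangleq3000\sqrt{\kappa I}\,L^2$, the Lyapunov function is

$$U(q,\mathcal S)\triangleq\max_\gamma\Big[\frac{q^\top\gamma(0)}V-A_{\mathcal S}(\gamma)\Big]=\max_{\lambda\in\mathcal D(\mathcal S)}\Big[\frac{q^\top\lambda}V-F_{\mathcal S}(\lambda)\Big].\tag{12}$$

These extrema are attained. An optimizing sequence has a subsequence that converges uniformly, with derivatives converging weakly in the space of square-integrable functions. The action is lower semicontinuous along it, by convexity and Fatou's lemma. Inequality (4) makes the optimal path unique.

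The function $F_{\mathcal S}$ is convex, and straight paths show that $0\le F_{\mathcal S}\le2$. Also $U(0,\emptyset)=0$.

Let $\eta=1/L$ and $w(s)=\eta s^{\eta-1}$. This is a decreasing probability density on $(0,1]$, and $w\ge\eta$. If $\gamma$ is the maximizer in (12), the associated price is

$$P(q,\mathcal S)\triangleq\int_0^1\gamma(s)w(s)\,ds.\tag{13}$$

**Lemma 3.** The function $F_{\mathcal S}$ is $6$-Lipschitz on $\mathcal D(\mathcal S)$ with respect to $\|\cdot\|_*$. The maximizer in (12) satisfies $\|\dot\gamma\|_*\le3$ almost everywhere.

*Proof:* Let $\ell=\|\lambda-\lambda'\|_*$. If $\ell>1/2$, the Lipschitz bound follows from $0\le F_{\mathcal S}\le2$. Otherwise, move from $\lambda$ to $\lambda'$ at unit speed, and then follow the optimal path from $\lambda'$ compressed into time $1-\ell$. This gives
$$F_{\mathcal S}(\lambda)\le2\ell+\frac{F_{\mathcal S}(\lambda')}{1-\ell}\le F_{\mathcal S}(\lambda')+6\ell.$$

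The maximizer has action at most $2$, so its speed is at most $2$ on a set of measure at least $1/2$. Suppose its speed exceeds $3$ on a set of positive measure. Choose sets $E_1,E_2$ of equal measure $\mu>0$, with speed at most $2$ on $E_1$ and above $3$ on $E_2$.

Reparametrize by the map $t(s)$ with $t(0)=0$ and $t'=1+\theta\mathbf 1_{E_2}-\theta\mathbf 1_{E_1}$. The endpoints are unchanged, and the action becomes
$$\int_0^1\Big[\frac{\|\dot\gamma\|_*^2}{t'}+\Psi_{\mathcal S}(\gamma)\,t'\Big]ds.$$
Its derivative at $\theta=0$ is at most $-8\mu+4\mu<0$, which contradicts optimality. ∎

### C. Drift under old prices

Posting old prices adds stored responses to the queue. If fractional amounts are allowed, this can return the queue to a fixed ball without increasing $U$.

**Lemma 4.** If $U(q,\mathcal S)\le1$, there is a vector $q'$ such that $q'-q$ is a nonnegative combination of elements of $\mathcal S$, and
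$$\|q'\|\le15V,\qquad U(q',\mathcal S)\le U(q,\mathcal S).$$

*Proof:* Write $U=U(q,\mathcal S)$, and suppress $\mathcal S$ elsewhere. On $\mathcal D$,
$$q^\top\lambda/V\le U+F(\lambda)\le3.$$
Define a convex $15$-Lipschitz function on $\mathbb R^I$ by
$$\tilde F(\xi)=U+\min_{\lambda\in\mathcal D}\big[F(\lambda)+15\|\xi-\lambda\|_*\big].$$

Take $\xi\in\mathcal C$ and $\lambda\in\mathcal D$, and put $\xi_0=\xi/\max\{1,\|\xi\|_*\}\in\mathcal D$. Then $\|\xi-\xi_0\|_*\le\|\xi-\lambda\|_*$, and hence $\|\xi_0-\lambda\|_*\le2\|\xi-\lambda\|_*$. By Lemma 3,
$$\frac{q^\top\xi}V\le U+F(\xi_0)+3\|\xi-\xi_0\|_*\le U+F(\lambda)+15\|\xi-\lambda\|_*.$$
Thus $q^\top\xi/V\le\tilde F(\xi)$ on $\mathcal C$. By separation, some affine function $q'^\top\xi/V+b$ is at most $\tilde F$ on $\mathbb R^I$ and at least $q^\top\xi/V$ on $\mathcal C$.

The first property gives $\|q'\|\le15V$. Since $\mathcal C$ is a cone, the second gives $b\ge0$ and $(q'-q)^\top\xi\ge0$ on $\mathcal C$. By Farkas' lemma, $q'-q$ is a nonnegative combination of elements of $\mathcal S$. Finally, $q'^\top\lambda/V\le\tilde F(\lambda)\le U+F(\lambda)$ on $\mathcal D$, so $U(q',\mathcal S)\le U$. ∎

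### D. Drift under a new price

The next lemma shows that an optimal path which starts away from a constraint also keeps away from it on average.

**Lemma 5.** Let $\gamma$ attain $U(q,\mathcal S)$ and let $v\in\mathcal S$. Put
$$r(s)=v^\top\gamma(s),\qquad h=r(0),\qquad m=\int_0^1r(s)w(s)\,ds.$$
Then

$$m\ge\frac h2\Big(\frac h6\Big)^\eta.\tag{14}$$

Moreover, whenever $\tau_j\le\beta_jh/8$,

$$m\ge\frac{\eta\beta_jh}{64}.\tag{15}$$

*Proof:* The function $r$ takes values in $[0,1]$. It is $3$-Lipschitz by Lemma 3, so $r\ge h/2$ on $[0,h/6]$. This proves (14).

For (15), the straight path $\ell(s)=(1-s)\gamma(0)$ satisfies
$$A_{\mathcal S}(\ell)\le\|\gamma(0)\|_*^2+1\le A_{\mathcal S}(\gamma)+1.$$
Set $\theta=\beta_j/2$ and $\gamma_\theta=(1-\theta)\gamma+\theta\ell$. By convexity, $A_{\mathcal S}(\gamma_\theta)\le A_{\mathcal S}(\gamma)+\theta$.

On the set $E=\{s\le1/2:r(s)\le\theta h/8\}$,
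$$|v^\top(\gamma-\gamma_\theta)|=\theta\,|r-(1-s)h|\ge\frac{3\theta h}8\ge r+\tau_j.$$
The path $(\gamma+\gamma_\theta)/2$ has the same endpoints as $\gamma$. Apply Lemma 2 with $\mathcal S'=\mathcal S$, $\lambda=\gamma_\theta(s)$ and $\lambda'=\gamma(s)$. This yields
$$A_{\mathcal S}(\gamma)\le A_{\mathcal S}\Big(\frac{\gamma+\gamma_\theta}2\Big)\le A_{\mathcal S}(\gamma)+\frac\theta2-\beta_j|E|.$$
Hence $|E|\le1/4$, and $r>\beta_jh/16$ on a set of measure at least $1/4$. Since $w\ge\eta$, (15) follows. ∎

The main drift bound can now be stated. With $\zeta=0$, it says that no admissible response to the price (13) increases $U$.

**Lemma 6.** If $\|v\|\le1$ and $P(q,\mathcal S)^\top v\le\zeta$ for some $\zeta\ge0$, then
$$U(q+v,\mathcal S\cup\{v\})\le U(q,\mathcal S)+\sqrt\zeta.$$

*Proof:* Denote the old and new values by $U$ and $U'$, and their optimal paths by $\gamma$ and $\gamma'$. Put
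$$r=v^\top\gamma'\ge0,\qquad\Delta=v^\top(\gamma'-\gamma),\qquad h=r(0),\qquad m=\int_0^1rw\,ds.$$
The path $(\gamma+\gamma')/2$ is an $\mathcal S$-path, so its objective in (12) is at most $U$. Bounding that objective below by (4) and Lemma 2 gives, for every $j$,

$$U'-U\le\frac hV-\frac1{2\kappa}\int_0^1\dot\Delta^2ds-2\beta_j\int_0^1\min\Big\{1,\frac{\Delta^2}{(r+\tau_j)^2}\Big\}ds.\tag{16}$$

Suppose, for a contradiction, that $U'-U>\sqrt\zeta$. Then $h>V\sqrt\zeta\ge0$, and each subtracted term in (16) is at most $h/V$. Fix the smallest $j$ with $\tau_j\le\beta_jh/32$. Both bounds of Lemma 5 then apply to $m$.

*Step 1: $\Delta$ is small relative to $r$ outside a small set.* Let $\rho=\eta/12$ and $E=\{s\in[0,1]:\Delta>\rho(r+\tau_j)\}$. By (16), (8) and the value of $V$,
$$|E|\le\frac h{2V\beta_j\rho^2}=\frac{11520\cdot4^jIL^4h}{V}\le\sigma\triangleq\frac{4^jhV}{625\kappa}.$$

Extend $r$ and $\Delta$ by zero beyond $s=1$, where both vanish. For $s\in E$, the set $[s,s+2\sigma]\setminus E$ has measure at least $\sigma$. For $t$ in that set, Cauchy–Schwarz and $\int\dot\Delta^2\le2\kappa h/V$ give
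$$\Delta(s)\le\Delta(t)+\sqrt{\frac{4\sigma\kappa h}V}\le\rho\,[r(t)+\tau_j]+\frac{2^{j+1}h}{25}.$$
Averaging over these $t$ yields

$$\Delta(s)\le\rho\tau_j+\frac\rho\sigma\int_s^{s+2\sigma}r(t)\,dt+\frac{2^{j+1}h}{25},\qquad s\in E.\tag{17}$$

*Step 2: integration against $w$.* Since $w$ decreases, $\int_Ew\le\sigma^\eta$. For $0<t\le1$, the inequality $(1-x)^\eta\ge1-x$ on $[0,1]$ gives
$$\frac1\sigma\int_{[t-2\sigma]_+}^tw(s)\,ds=\frac{t^\eta-[t-2\sigma]_+^\eta}\sigma\le2t^{\eta-1}=\frac{2w(t)}\eta.$$
Use (17) on $E$ and $\Delta\le\rho(r+\tau_j)$ off $E$, and exchange the order of integration. This gives

$$\int_0^1\Delta w\,ds\le\rho m+\rho\tau_j+\frac{2\rho}\eta m+\frac{2^{j+1}h}{25}\sigma^\eta.\tag{18}$$

By (13), the left side equals $m-P(q,\mathcal S)^\top v$, which is at least $m-\zeta$. The small terms are bounded as follows.

- By (14), $m\ge h^2/4$. Hence $\zeta<h^2/V^2\le m/8$.
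- By (15), $\rho\tau_j\le\eta\beta_jh/384\le m/6$.
- By definition, $\rho\le1/120$ and $2\rho/\eta=1/6$.

These four fractions sum to less than $1/2$. So (18) implies $m\le2^{j+2}h\sigma^\eta/25$.

Since $I=e^{L-10}$, $L\ge10$ and $\kappa\ge1$,
$$\frac{6V}{625\kappa}\le28.8\sqrt I\,L^2\le e^L.$$
Thus $\sigma\le4^je^Lh/6$, and $\sigma^\eta\le2^je\,(h/6)^\eta$. Because $4e/25<1/2$,

$$m<4^j\,\frac h2\Big(\frac h6\Big)^\eta.\tag{19}$$

*Step 3: contradiction.* If $j=0$, then (19) contradicts (14). If $j\ge1$, the minimality of $j$ gives
$$h<\frac{32\tau_{j-1}}{\beta_{j-1}}=2560\cdot4^jIL^2e^{-2^{j+1}L^2}\le4^je^{2L}e^{-2^{j+1}L^2}.$$
Hence $h^\eta\le2^je^2e^{-2^{j+1}L}$. Bound (15) reads $m\ge h/(10240\cdot4^jIL^3)$. Combining these with (19),
$$1<5120\,e^2IL^3\,32^je^{-2^{j+1}L}\le32^je^{(2-2^{j+1})L}\le(32e^{-2L})^j<1.$$
The second inequality uses $5120e^{-8}L^3\le e^L$, and the third uses $2^{j+1}-2\ge2j$. This contradiction proves the lemma. ∎

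## IV. CONVERGENCE RESULTS

### A. The algorithm

The algorithm runs in the smooth norm $\|\cdot\|_{\rm s}$ of (5). Assumption 1 remains valid in that norm, and $U$ and $P$ are defined from it.

Each round posts one new price and computes a fractional correction. A *buffer* holds nonnegative weights on stored responses. It converts corrections into *requests* of size $1/N$, where $N$ is a positive integer.

> **Algorithm 1: Pricing with stored responses**
>
> Set $q_0=0$ and $\mathcal S_0=\emptyset$, and start with an empty buffer. For $n=1,2,\dots$:
>
> 1. Post a price $z_n$ within dual distance $16^{-n}$ of $P(q_{n-1},\mathcal S_{n-1})$. Store $z_n$ and $v_n=v(z_n)$, and set $\mathcal S_n=\mathcal S_{n-1}\cup\{v_n\}$.
> 2. Obtain $q_n$ by applying Lemma 4 to $(q_{n-1}+v_n,\mathcal S_n)$.
> 3. Write $q_n-q_{n-1}-v_n$ as a nonnegative combination of $\mathcal S_n$. Divide it into finitely many equal portions, each of total weight at most $1/N$. For each portion:
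>    - add it to the buffer;
>    - rewrite the buffer with at most $I$ nonzero weights, keeping its vector sum and not increasing its total weight;
>    - while some $u$ has weight at least $1/N$, subtract $1/N$ from that weight and issue a request for $u$.

A request for $u$ is *served* by posting the stored price of $u$ for one slot. By Assumption 1, the response is again $u$.

The default in Step 1 is $z_n=P(q_{n-1},\mathcal S_{n-1})$. The tolerance is used only to handle ties. All other choices follow fixed measurable rules.

The rewriting in Step 3 is Carathéodory's reduction. If more than $I$ weights are positive, take a linear dependence among those vectors whose coefficients have nonpositive sum. Move along it until a weight vanishes.

Call each new posting or request an *event*. Let $R_k$ be the sum of the responses $v_n$ among the first $k$ events, plus $1/N$ times the sum of the vectors requested among them.

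**Lemma 7.** Under Assumption 1, for a $\chi$-regular norm, Algorithm 1 is well defined and
$$\|R_k\|\le45001\sqrt{\chi I}\,L^2+\frac{I+1}N\qquad\text{for all }k.$$

*Proof:* Since $z_n^\top v_n\le0$, Lemma 6 applies with $\zeta=16^{-n}$. Induction with Lemma 4 gives
$$U(q_n,\mathcal S_n)\le U(q_{n-1}+v_n,\mathcal S_n)\le\sum_{i=1}^n4^{-i}<1,\qquad\|q_n\|_{\rm s}\le15V.$$

Before a portion is added, the buffer has at most $I$ nonzero weights, each below $1/N$. Its total weight therefore never exceeds $(I+1)/N$, and neither does the norm $\|\cdot\|$ of its vector sum.

During round $n$, the sum of $R_k$ and the buffer lies on the segment from $q_{n-1}+v_n$ to $q_n$. Its smooth norm is thus at most $15V+1$. The claim follows from (5). ∎

### B. Deterministic prices

**Theorem 1.** Under Assumption 1, for a $\chi$-regular norm, a deterministic controller achieves
$$\|Q(T)\|\le c\sqrt{\chi I}\,L^2+I\qquad\text{for all }T.$$

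*Proof:* Take $N=1$ and serve every request at once. Each event uses one slot, so $Q(T)=R_T$ and Lemma 7 applies. ∎

This bound is $O(IL^2)$ in every norm, and $O(I)$ in $\ell_p$ for $2\le p\le\infty$. The controller needs neither a horizon nor a target accuracy.

### C. Randomized prices

The additive $I$ in Theorem 1 comes only from the buffer. It can be removed with the following result of Aden-Ali [21, Theorem 1], which gives an efficient form of the online balancing theorem of [22].

**Fact.** There is a randomized online algorithm, which does not use the sequence length, with this property. For any fixed sequence of vectors of Euclidean norm at most one, it assigns signs so that each signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors.

The proof below applies this fact through the repeated halving of [23]. As in [24], an extra coordinate controls the number of items selected.

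**Theorem 2.** Under Assumption 1, for a $\chi$-regular norm, one randomized controller has the following guarantee. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|Q(T)\|\le c\sqrt{\chi I}\,\big[L^2+\sqrt{\ln(1/\delta)}\big].$$
In particular, $\sup_T\mathbb E\|Q(T)\|\le c\sqrt{\chi I}\,L^2$.

*Proof:* Choose coordinates in which $B_2$ is the smallest-volume ellipsoid containing the unit ball of $\|\cdot\|_{\rm s}$. John's theorem [17] gives $\|x\|_2\le\|x\|_{\rm s}\le\sqrt I\|x\|_2$. It also represents the identity matrix as $\sum_ia_iu_iu_i^\top$, with $\|u_i\|_{\rm s}=1$, $a_i\ge0$ and $\sum_ia_i=I$.

A standard Gaussian vector can therefore be written as $G=\sum_i\sqrt{a_i}\,\xi_iu_i$, with independent standard normal $\xi_i$. Applying (3) one term at a time gives $\mathbb E\|G\|_{\rm s}^2\le\kappa I$. Gaussian concentration for the $\sqrt I$-Lipschitz function $\|\cdot\|_{\rm s}$ then gives

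$$\mathbb Ee^{\theta\|G\|_{\rm s}}\le\exp\big(\theta\sqrt{\kappa I}+\theta^2I/2\big),\qquad\theta\ge0.\tag{20}$$

Take $N=2^b\in[I,2I)$. Pass requests through $b$ successive filters, each an independent copy of the algorithm in the Fact. A filter that receives a request for $u$ assigns a sign to $(u,1)/\sqrt2$. It forwards the request if the sign is positive, and discards it otherwise. A request that passes all filters is served at once.

Algorithm 1 never uses the outcomes of the filters, so its event sequence is fixed. After event $k$, let $X_i$ be the sum of $(u,1)$ over the requests that have passed $i$ filters. Let $Y_i=2X_i-X_{i-1}$, which is the signed sum of $(u,1)$ at filter $i$. The rounding error is

$$(d_k,\nu_k)\triangleq X_b-\frac{X_0}N=\sum_{i=1}^b2^{i-1-b}\,Y_i\in\mathbb R^I\times\mathbb R.\tag{21}$$

Let $\Phi$ be a nonnegative convex function, and let $(G,\xi)$ be standard Gaussian in $\mathbb R^I\times\mathbb R$. Conditioned on the earlier filters, the input of filter $i$ up to event $k$ is fixed. The Fact and Jensen's inequality give
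$$\mathbb E\Phi(Y_i)\le\mathbb E\Phi\big(3\sqrt2(G,\xi)\big).$$
The same bound holds for $\Phi(0)$. The weights in (21) sum to less than one, so it also holds for $\mathbb E\Phi(d_k,\nu_k)$. With $\Phi(d,\nu)=\exp(\theta\|d\|_{\rm s}+|\nu|)$, inequality (20) yields

$$\mathbb E\exp\big(\theta\|d_k\|_{\rm s}+|\nu_k|\big)\le2e^9\exp\big(3\theta\sqrt{2\kappa I}+9\theta^2I\big).\tag{22}$$

It remains to pass from events to slots. Let $t_k$ be the number of new postings plus $1/N$ times the number of requests among the first $k$ events. These numbers are deterministic and at least $1/N$ apart. Hence $\sum_ke^{-|T-t_k|}\le4N$.

The number of slots used after event $k$ is $t_k+\nu_k$. It increases by $0$ or $1$ at each event and tends to infinity. Let $K$ be the first event at which it equals $T$. Then $Q(T)=R_K+d_K$ and $|\nu_K|=|T-t_K|$. Consequently,
$$e^{\theta\|d_K\|_{\rm s}}\le\sum_ke^{-|T-t_k|}\exp\big(\theta\|d_k\|_{\rm s}+|\nu_k|\big).$$
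Take expectations, use (22), and apply Markov's inequality with $\theta=a/(18I)$. For every $a>0$,
$$\Pr\big[\|d_K\|_{\rm s}>3\sqrt{2\kappa I}+a\big]\le16e^9I\,e^{-a^2/(36I)}.$$
The right side is at most $\delta$ when $a=6\sqrt{I[2L+\ln(1/\delta)]}$. Lemma 7 and (5) now give the probability bound. Integrating the tail gives the expectation bound. ∎

Theorem 2 bounds the queue at each slot. Unlike Theorem 1, it does not bound the supremum over all slots.

### D. Convergence of the time averages

**Theorem 3.** Let Assumption 2 hold for a $\chi$-regular norm, and let ties in (2) be broken by a fixed rule. A deterministic controller achieves
$$\operatorname{err}(T)\le\frac{MD\,(c\sqrt{\chi I}\,L^2+I)}T\qquad\text{for all }T\ge1.$$
A randomized controller achieves
$$\mathbb E\operatorname{err}(T)\le\frac{c\,MD\sqrt{\chi I}\,L^2}T\qquad\text{for all }T\ge1.$$
If ties are broken arbitrarily, even as a function of the history, then randomly perturbing the new prices preserves the second bound, and preserves the first almost surely.

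*Proof:* For a fixed tie rule, combine Lemma 1 with Theorems 1 and 2.

For arbitrary ties, draw $z_n$ uniformly from the ball allowed in Step 1, using randomness independent of the filters. The concave function $z\mapsto\min_{x\in\mathcal X}z^\top x$ is differentiable almost everywhere. At a point of differentiability the minimizer is unique.

Almost surely, therefore, every $z_n$ has a unique answer, and the run coincides with the run under a fixed tie rule. Conditioned on the perturbations, the proofs of Theorems 1 and 2 apply unchanged. ∎

Theorem 3 averages from slot zero. Its bounds do not depend on $J$, on the size or shape of $\mathcal X$, or on the existence of Lagrange multipliers.

### E. Summary of convergence results

Table I compares the guarantees in the Euclidean norm. The last three rows take $MD=O(1)$. The constants in the first three rows depend on the instance.

**TABLE I: Convergence Times**

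| Result | Condition on the dual problem | All slots counted | Time |
|---|---|---|---|
| General [1] | Slater condition | Yes | $O(1/\epsilon^2)$ |
| Smooth [1] | Unique multiplier, quadratic growth | No | $O(1/\epsilon^{1.5})$ |
| Polyhedral [1] | Unique multiplier, linear growth | No | $O(1/\epsilon)$ |
| Theorem 3, deterministic, fixed tie rule | None | Yes | $O(I/\epsilon)$ |
| Theorem 3, expected error | None | Yes | $O(\sqrt I\,L^2/\epsilon)$ |
| Theorem 4, any schedule, $\epsilon\to0$ | None | Yes | $\Omega(\sqrt I/\epsilon)$ |

## V. SAMPLE PROBLEMS

### A. Problems that nearly attain the bounds

The standard simplex and Hadamard examples of discrepancy theory show that the powers of $I$ in Theorem 2 cannot be improved.

**Theorem 4.** Let $I\ge2$ and $1\le p\le\infty$. There is an instance of (1) in $\ell_p$, with $M=1$ and $D=2$, for which the following holds. Among any $I$ consecutive positive integers there is a $T$ such that every sequence in $\mathcal X$ has
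$$\operatorname{err}(T)\ge\frac{I^{\max\{1/2,1/p\}}}{5T}.$$

*Proof:* The set $\mathcal X$ consists of $n\le I$ unit vectors with mean $x^*$. Take $\mathcal Y=\operatorname{conv}\mathcal X$ and $f(x)=\|x-x^*\|_p$, with no further constraints.

Choose $T$ with $T\bmod n\in[n/3,2n/3]$. Let $a_i$ be the number of uses of the $i$th vector, minus $T/n$. Then $|a_i|\ge1/3$ for every $i$.

For $p\le2$, use the $n=I$ coordinate vectors. Then $Tf(\bar x(T))=\|a\|_p\ge I^{1/p}/3$.

For $p>2$, let $n\in(I/2,I]$ be a power of two, and let $H$ be a Hadamard matrix of order $n$. Use the columns of $n^{-1/p}H$, padded with zeros. Then
$$Tf(\bar x(T))=n^{-1/p}\|Ha\|_p\ge n^{-1/2}\|Ha\|_2=\|a\|_2\ge\frac{\sqrt n}3\ge\frac{\sqrt I}5.\qquad∎$$

By (7), these instances also bound $\|Q(T)\|$ from below. The lower bound holds for a controller that knows $\mathcal X$ and picks decisions directly. So for the worst-case expected convergence time as $\epsilon\to0$, acting through prices on an unknown set costs at most a power of $\log I$. The case $p=1$ also shows that the all-norm bound of Theorem 1 is optimal up to a factor $O(L^2)$.

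### B. Scheduling and markets with nonnegative prices

**Theorem 5.** Let $d(z)$ be a fixed function on nonzero prices $z\ge0$, with $\|d(z)\|_\infty\le1$ and $z^\top d(z)\le0$. Consider the queues
$$Z(t+1)=[Z(t)+d(z(t))]_+,\qquad Z(0)=0.$$
A deterministic controller that does not know $d$ can keep $\|Z(t)\|_\infty\le cI$ for all $t$.

*Proof:* When Theorem 1 calls for a price $z\in\mathbb R^I$, post $[z]_+$. If $[z]_+=0$, post the all-ones vector instead. Let $d$ be the answer. Define $v_i(z)=d_i$ if $z_i\ge0$, and $v_i(z)=[d_i]_+$ otherwise.

Then $v(z)\ge d$, $\|v(z)\|_\infty\le1$ and $z^\top v(z)\le[z]_+^\top d\le0$. So Assumption 1 holds in $\ell_\infty$. The queue recursion gives
$$Z_i(T)=\max_{0\le t\le T}\sum_{s=t}^{T-1}d_i(z(s))\le\max_{0\le t\le T}\,[Q_i(T)-Q_i(t)].$$
Theorem 1 bounds the right side by $cI$. ∎

For example, let a deterministic scheduler return $x(z)\in\mathcal X\subseteq[0,1]^I$ with weight at least $\alpha\max_{x\in\mathcal X}z^\top x$, where $0<\alpha\le1$. Let a constant arrival vector $a\ge0$ satisfy $a\le\alpha x^\circ$ for some $x^\circ\in\operatorname{conv}\mathcal X$. Then $d(z)=a-x(z)$ meets the conditions of Theorem 5. The queue bound requires no slack between $a$ and the boundary of this region.

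In a market, $d$ is excess demand, and the sign condition is the weak form of Walras' law. An initial stock of $cI$ units of each good is then never exhausted, even if demand is discontinuous and no equilibrium price exists.

### C. The role of a fixed response

Take $I=2$ and the Euclidean norm. If the response may change over time, it can always be a unit vector orthogonal to $z(t)$ that has nonnegative inner product with $Q(t)$. Every controller then has $\|Q(T)\|_2\ge\sqrt T$.

A fixed response does not by itself help the usual queue-based rule. Let $v(z)$ be $z/\|z\|_2$ rotated by a right angle, with $v(0)$ any unit vector. The rule $z(t)=Q(t)$ gives $\|Q(T)\|_2=\sqrt T$, whereas Theorem 1 keeps the queue bounded.

## VI. CONCLUSION

In a system whose response does not change over time, prices alone can keep the cumulative error of time-average optimization bounded. This gives $O(1/\epsilon)$ convergence for every feasible Lipschitz convex problem over a compact decision set, with all decisions implemented. With randomization, the dependence of the expected error on the dimension is optimal up to logarithms in every $\ell_p$ norm.

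The controller is centralized and stores its past responses. Its constants are large, and its computation per round is not analyzed here. Two questions about the rate remain open: whether the logarithms can be removed, and whether a deterministic controller can approach $\sqrt I$ in the Euclidean norm.
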